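\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Length Spectra of Negatively Curved Surfaces: From Long to Short Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geodesic flow on a closed oriented surface of variable negative curvature is considered. We prove that the periods of the long primitive periodic orbits, given as an unlabelled list with multiplicities, determine the periods of the short ones, the area, and the Kolmogorov--Sinai entropy. They also decide whether the curvature is constant. No pinching or genericity is assumed. The proof identifies all but finitely many zeros of the Ruelle zeta function in the right half plane with the eigenvalues of a bounded perturbation of a Dirac operator. These zeros obey Weyl's law, and only finitely many zeros lie near the imaginary axis.
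\end{abstract}
\maketitle

The periodic orbits of a chaotic system enter Gutzwiller's series \cite{Gutzwiller} in two different roles. The short ones are specific to the system, whereas the long ones are so numerous that they are usually treated statistically. Berry \cite{Berry} argued that the two cannot be independent, since the long orbits fix the energy levels and the levels in turn reveal the short orbits. This bootstrap underlies the resummation of Berry and Keating \cite{BK}. Agam, Altshuler and Andreev \cite{AAA} invoked it to explain why their classical spectral determinant reappears at the Heisenberg time: the tail of the series should encode its head. The argument, however, uses the trace formula at arbitrarily long times, where it is under control only in exceptional systems. In this letter we prove a bootstrap theorem for every closed oriented surface of negative curvature. The only data used are the periods of the long \emph{primitive} orbits. Their stabilities, their homotopy classes and the repetitions of the short orbits are not supplied.

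In constant curvature the question is settled by Selberg's trace formula. The periods are then equivalent to the Laplace spectrum \cite{Huber}, and finitely many of them, or even a sufficiently sparse set, can be omitted \cite{BR,Kelmer}. In variable curvature the periods determine the metric if each is marked by its homotopy class \cite{Otal}, but much less is known without the marking. The growth rate of the periods gives the topological entropy, and Dyatlov and Zworski \cite{DZ17} showed that the complete list gives the genus. Humbert \cite{Humbert} has recently obtained local rigidity of the unmarked list at metrics of constant curvature. The results below are global.

Throughout, $\Sigma$ is a closed, connected, oriented $C^\infty$ surface of curvature $K<0$ and area $\mathcal A$. Its oriented primitive closed geodesics $p$ have periods $T_p$, and $\pi(T)=\#\{p:T_p\le T\}$. We write $h$ for the topological entropy of the geodesic flow and $\lambda\in(0,h]$ for the entropy of the Liouville measure.

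\begin{theorem}
Let $\Sigma_1$ and $\Sigma_2$ be two such surfaces.

{\rm (a)} If their periods exceeding some $T_0$ coincide, with multiplicities, then all their periods coincide, with multiplicities.

{\rm (b)} Assume only that $\pi_1(T)-\pi_2(T)=O(e^{\alpha T})$ for some $0\le\alpha<\lambda_1/2$. Then $\mathcal A_1=\mathcal A_2$, $\lambda_1=\lambda_2$ and $h_1=h_2$. If one of the surfaces has constant curvature, the other has the same constant curvature.
\end{theorem}

Thus the long periods also fix the mean level density, and with it the Heisenberg time. Together with McKean's finiteness theorem \cite{McKean}, Theorem 1 shows that a hyperbolic surface shares its long periods with only finitely many surfaces of our class, up to isometry.

Berry's argument needs a spectrum to mediate between long and short orbits. We use the zeros of the Ruelle zeta function
\begin{equation}
\zeta(s)=\prod_p\left(1-e^{-sT_p}\right),
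\end{equation}
which continues meromorphically to the plane \cite{GLP,DZ16}. Let $r>0$ be the curvature of the unstable horocycles, a function on the unit tangent bundle, and put $\kappa=\min r$. By Pesin's formula $\lambda$ is the mean value of $r$.

\begin{theorem}
There is $\delta>0$ such that the following hold for every $\epsilon>0$, zeros and eigenvalues being counted with algebraic multiplicity.

{\rm (I)} The strip $-\delta\le\Re s\le\kappa/2-\epsilon$ contains only finitely many zeros and poles of $\zeta$.

{\rm (II)} With finitely many exceptions, the zeros in $\Re s>0$ are the eigenvalues of $D+B$. Here $D$ is the skew-adjoint Dirac operator {\rm (\ref{dirac})} on $\Sigma$, extended by zero on a finite dimensional summand, and $B$ is bounded.

{\rm (III)} The number of zeros with $\Re s>0$ and $0\le\Im s\le\tau$ is $\mathcal A\tau^2/4\pi+O(\tau)$.

{\rm (IV)} All but $o(\tau^2)$ of these satisfy $|\Re s-\lambda/2|\le\epsilon$.
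\end{theorem}

The closest work is that of Faure and Tsujii \cite{FT}, who discovered the band structure of contact Anosov flows. They treat smooth weights, for which they prove a Weyl law and concentration in an isolated band, and the semiclassical zeta function, whose weights contain the stabilities. Statements (I), (III) and (IV) are what their picture suggests for the non-smooth weight $r$, which removes the stabilities. Our proof takes a different route. It uses the horocyclic invariance of resonant states, studied in Refs.~\cite{DFG,FG}, and the integration over momentum directions used in constant curvature by Dyatlov, Faure and Guillarmou \cite{DFG}. Its main ingredients are two exact identities, (\ref{energy}) and (\ref{pestov}).

We first show how Theorem 2 gives the bootstrap.

\begin{proof}[Proof of Theorem 1]
(a) If the lists differ, then $\zeta_1/\zeta_2=\prod_{j=1}^n(1-e^{-s\ell_j})^{m_j}$ with $\ell_1>\dots>\ell_n>0$ and non-zero integers $m_j$. For $j>1$ there is at most one prime $q$ for which $q\ell_j/\ell_1$ is an integer. Hence $2\pi iq/\ell_1$ is a zero or a pole of $\zeta_1/\zeta_2$ for all large primes $q$. This contradicts (I).

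(b) The function $F(s)=\int_0^\infty e^{-sT}d(\pi_1-\pi_2)(T)$ is holomorphic for $\Re s>\alpha$ and decays exponentially as $\Re s\to\infty$. So $\zeta_1/\zeta_2=\exp[-\sum_{j\ge1}F(js)/j]$ has no zeros or poles in $\Re s>\alpha$. By (III) and (IV) for $\Sigma_1$, the function $\zeta_2$ has $(1+o(1))\mathcal A_1\tau^2/4\pi$ zeros up to height $\tau$ in every thin strip around $\Re s=\lambda_1/2$. The same statements for $\Sigma_2$ force $\lambda_2=\lambda_1$, and then $\mathcal A_2=\mathcal A_1$. Next, $h_1=h_2$ because $h_j$ is the exponential growth rate of $\pi_j$ and $\alpha<h_1$. Finally, by Katok's theorem \cite{Katok}, $h=\lambda$ holds exactly when the curvature is constant, and then $K=-h^2$.
\end{proof}

The recovery is explicit. Let $\zeta_{>}$ be the continuation of the product over $T_p>T_0$. For large real $\tau$ its pole at $i\tau$ has order $\#\{p:T_p\le T_0,\ \tau T_p\in2\pi\mathbb Z\}$. The tail therefore has poles at the Bohr--Sommerfeld frequencies of the omitted orbits, while its zeros in $\Re s>0$ give $\mathcal A$ and $\lambda$.

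The rest of the letter proves Theorem 2. On the unit tangent bundle $M$, let $X$ generate the geodesic flow $\phi_t$, let $V$ generate the rotation of the fibres, and let $Y=[V,X]$. These fields preserve the Liouville measure, and $[V,Y]=-X$, $[X,Y]=KV$. The unstable direction is spanned by $U=Y+rV$, and
\begin{equation}
Xr+r^2+K=0,\qquad d\phi_t\,U=J_t\,U\circ\phi_t,\qquad J_t=\exp\int_0^t r\circ\phi_{t'}\,dt'.
\end{equation}
The function $r$ is of class $C^\gamma$ for every $\gamma<2$ \cite{HK}. We fix
\begin{equation}
1<\sigma<\gamma<2,\qquad 0<m<\gamma-\sigma,\qquad (1-m)\max r<\kappa/4,
\end{equation}
and put $c=(\sigma-1)\kappa/2$. Let $E_u^*\subset T^*M$ be the annihilator of $X$ and $U$. Let $\Res_0(s)$ be the space of distributions with wavefront set in $E_u^*$ that are killed by a power of $X+s$. Define $\Res_1(s)$ in the same way for one-forms $u$ with $u(X)=0$, using the Lie derivative $\mathcal L_X$. We rely on three known results.

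(A) These spaces are finite dimensional and vanish outside a discrete set of $s$. The order of $\zeta$ at $s$ is $\dim\Res_1(s)-2\dim\Res_0(s)$ \cite{DZ16,DZ17}. There is $\delta\in(0,c/2)$ such that $\Res_0(s)=0$ if $\Re s\ge-\delta$ and $s\ne0$ \cite{Liverani}.

(B) For $m_u<0<m_s$ there is an anisotropic Sobolev space, of order $m_u$ near $E_u^*$ and of order between $m_u$ and $m_s$ elsewhere, with the following property. The generalized kernel of $\mathcal L_X+s$ in it is $\Res_1(s)$ whenever $\Re s$ exceeds the exponential growth rates of $\max J_t^{1+m_u}$ and $\max J_t^{1-m_s}$ \cite{Dyatlov}.

(C) Let $w\in C^\gamma$, $-\gamma<t\le0$ and $t'<t+\gamma$. The paraproduct $\mathsf T_w$ has norm at most $C\|w\|_\infty$ on each Sobolev space. The difference $w-\mathsf T_w$ maps $H^t$ to $H^{t'}$, and so does $A\mathsf T_wA'$ if $A,A'$ are pseudodifferential operators of order zero with disjoint microsupports. A solution $a\in H^t$ of $\operatorname{div}(aU)=0$ is microlocally $H^{t'}$ at the covectors that do not annihilate $U$ \cite{Bony}.

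We now construct the space on which the zeros become eigenvalues. Following Guillemin and Kazhdan \cite{GK}, expand $a=\sum_k a_k$ with $Va_k=ika_k$, and let $\Omega_k\subset L^2(M)$ be the $k$-th eigenspace. The operators $\eta_\pm=(X\mp iY)/2$ are elliptic from $\Omega_k$ to $\Omega_{k\pm1}$, and $\eta_+^*=-\eta_-$. Let $\cE\subset H^{-\sigma}(M)$ be the Hilbert space with norm
\begin{equation}
\|a\|_{\cE}^2=\sum_k w_k\left(\|a_k\|^2+\|a_{k+1}\|^2\right),\qquad w_k=\langle k\rangle^{-2\sigma},\quad \langle k\rangle=\sqrt{1+k^2}.
\end{equation}
Multiplication by $w\in C^\gamma$ has norm at most $C\|w\|_{C^\gamma}$ on $\cE$ and on $H^{-\sigma}$. We shall use repeatedly that $r$ is a $C^\gamma$ limit of real smooth functions with finitely many modes. Let $\cH\subset\cE$ be the closed subspace of solutions of
\begin{equation}
Ya+V(ra)=0,\label{horo}
\end{equation}
and let $L=r-X$ with domain $\{a\in\cH:La\in\cH\}$. In terms of modes, (\ref{horo}) gives
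\begin{gather}
\eta_-a_{k+1}-\eta_+a_{k-1}=k(ra)_k,\label{modes}\\
(La)_k=-2\eta_-a_{k+1}+(1+k)(ra)_k=-2\eta_+a_{k-1}+(1-k)(ra)_k.\label{Lmodes}
\end{gather}

Equation (\ref{horo}) has an invariant meaning. Let $\mathcal F$ be the closed space of $H^{-\sigma}$ one-forms with $u(X)=u(U)=du(Y,V)=0$. The flow preserves the line of $U$ and the bivector $Y\wedge V$, so $\phi_{-t}^*$ is a strongly continuous group on $\mathcal F$. If $a=u(V)$, then $u(Y)=-ra$ and $du(Y,V)=Ya+V(ra)$. Thus $\mathcal F$ is the space of $H^{-\sigma}$ solutions of (\ref{horo}), and on it $-(\mathcal L_Xu)(V)=-Xa-u(Y)=La$.

\begin{lemma}
If $a\in H^{-\sigma}$ solves {\rm (\ref{horo})} and $(L-s)a\in\cE$ for some $s$, then $a\in\cH$. The operator $L$ generates a strongly continuous group on $\cH$, which is the restriction of $\phi_{-t}^*$. For some $k_0$ and $C$, and all $a$ in its domain,
\begin{equation}
\Re\langle La,a\rangle_{\cE}\le-c\|a\|_{\cE}^2+C\sum_{|k|\le k_0}\|a_k\|^2.\label{LY}
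\end{equation}
\end{lemma}

\begin{proof}
Define the Sobolev norms by $1-X^2-Y^2-V^2$, which commutes with $V$. Let $\cE_t$ have squared norm $\sum_k\langle k\rangle^{2(t-\sigma)}\|a_k\|^2_{H^{-t}}$. These spaces increase with $t$, and $\cE_0=\cE$, $\cE_\sigma=H^{-\sigma}$. By interpolation $r$ is a bounded multiplier on $\cE_t$ for $0\le t\le\sigma$. Equation (\ref{Lmodes}) says that $2\eta_\pm a_k=-(La)_{k\pm1}\mp k(ra)_{k\pm1}$, while
\[
\|a_k\|_{H^{1-t}}\le C\left(\|\eta_+a_k\|_{H^{-t}}+\|\eta_-a_k\|_{H^{-t}}+\langle k\rangle\|a_k\|_{H^{-t}}\right).
\]
So $a\in\cE_t$ implies $a\in\cE_{t-1}$ for these $t$. Two steps prove the first assertion.

For $a$ in the domain of $L$, each $a_k$ lies in $H^1$. Put $q_k=\Re\langle(ra)_k,a_k\rangle$. Use the first form of (\ref{Lmodes}) at $k$ and the second at $k+1$. The derivatives cancel, leaving
\begin{equation}
\Re\langle(La)_k,a_k\rangle+\Re\langle(La)_{k+1},a_{k+1}\rangle=(1+k)q_k-kq_{k+1}.\label{energy}
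\end{equation}
Multiply by $w_k$ and sum over $|k|\le n$. The boundary terms are $O(nw_n(|q_{-n}|+|q_{n+1}|))$. They tend to zero along a subsequence, since $\sum w_k|q_k|<\infty$. With $\omega_k=w_k+w_{k-1}$ we obtain
\[
\Re\langle La,a\rangle_{\cE}=\sum_k\mu_kq_k,\qquad \mu_k=\omega_k+k(w_k-w_{k-1})=(1-\sigma+o(1))\,\omega_k
\]
as $|k|\to\infty$. In particular $|\Re\langle La,a\rangle_{\cE}|\le C\|a\|_{\cE}^2$.

Now replace $r$ in $q_k$ by an approximation $r'$ with finitely many modes. This costs an arbitrarily small multiple of $\|a\|^2_{\cE}$. Put $\tilde a=\sum\omega_k^{1/2}a_k$, so that $\|\tilde a\|=\|a\|_{\cE}$. For fixed $j$ we have $\mu_k/\sqrt{\omega_k\omega_{k-j}}\to1-\sigma$. The sum is therefore $(1-\sigma)\langle r'\tilde a,\tilde a\rangle$, up to an arbitrarily small multiple of $\|a\|^2_{\cE}$ and terms involving finitely many modes. As $r\ge\kappa$, this proves (\ref{LY}).

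For real $s$ of large modulus, $L-s$ is invertible on $\mathcal F$. By the first assertion its inverse preserves $\cH$. The Lumer--Phillips theorem, applied to $\pm L-C$, gives the group. It agrees with $\phi_{-t}^*$ because the resolvents agree.
\end{proof}

\begin{lemma}
For $\Re s\ge-\delta$ and $s\ne0$, the map $u\mapsto u(V)$ embeds $\Res_1(s)$ in the generalized eigenspace of $L$ at $s$. For $\Re s>\kappa/4$ it is onto.
\end{lemma}

\begin{proof}
Let $u\in\Res_1(s)$. By (B), with $m_u=-\sigma$ and $m_s$ large, $u\in H^{-\sigma}$. The distribution $du(Y,V)$ belongs to $\Res_0(s)$ and hence vanishes. We claim that $g=u(U)$ vanishes too. By induction along the Jordan chain we may assume that $(\mathcal L_X+s)u$ annihilates $U$. Then so does $\phi_{-t}^*u-e^{st}u$. Thus, for fixed $t>0$ and smooth $\psi_0$, the pairing $\int g\psi_n$ is independent of $n$, where
\[
\psi_{n+1}=w\,(\psi_n\circ\phi_t),\qquad w=e^{-st}J_t^{-1}\in C^\gamma,\qquad\|w\|_\infty\le e^{-\kappa t/2}.
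\]
Clearly $\|\psi_n\|\to0$.

Choose operators $A,A'$ of order zero, with symbols in $[0,1]$ and microsupports in a thin cone around $E_u^*$. We require that $A=1$ near $E_u^*$ and that $A'=1$ near the microsupport of $A$. For large $t$ the lifted flow expands this cone and maps it into the region where $A=1$. A change of variables and (C) give, respectively,
\begin{align*}
\|A'(\psi\circ\phi_t)\|_{H^\sigma}&\le C_0\|A\psi\|_{H^\sigma}+C_t\|\psi\|,\\
\|A(w\psi)\|_{H^\sigma}&\le C_0\|w\|_\infty\|A'\psi\|_{H^\sigma}+C_t\|\psi\|,
\end{align*}
with $C_0$ independent of $t$. For $t$ large, $\|A\psi_{n+1}\|_{H^\sigma}\le\frac12\|A\psi_n\|_{H^\sigma}+C\|\psi_n\|$, so $\|A\psi_n\|_{H^\sigma}\to0$. By (C), $g=u(Y)+ru(V)$ lies in $H^{-\sigma}$ and is microlocally $L^2$ off $E_u^*$. Hence $|\int g\psi_n|\le C(\|A\psi_n\|_{H^\sigma}+\|\psi_n\|)\to0$, and $g=0$. So $u\in\mathcal F$, and Lemma 1, applied along the Jordan chain, gives $u(V)\in\cH$.

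Conversely, a generalized eigenvector of $L$ gives $u\in\mathcal F$ with $(\mathcal L_X+s)^ju=0$ for some $j$. By ellipticity $u$ is microlocally smooth at the covectors that do not annihilate $X$. By (C) it is microlocally $H^m$ at those that do not annihilate $U$. It therefore belongs to the space in (B) with $m_u=-\sigma$ and $m_s=m$. Since $\Re s>\kappa/4>(1-m)\max r$, it lies in $\Res_1(s)$.
\end{proof}

Next we relate $L$ to a wave equation on $\Sigma$. Let $\cS=\Omega_0\oplus\Omega_1$, and define
\begin{equation}
\cP a=(a_0,a_1),\qquad D(a_0,a_1)=-2(\eta_-a_1,\eta_+a_0).\label{dirac}
\end{equation}
The operator $D$ is elliptic and skew-adjoint, and $D^2$ restricts to the Laplacian on $\Omega_0$. Its non-zero eigenvalues are therefore $\pm i\sqrt{E_j}$, where $E_j$ are the non-zero Laplace levels of $\Sigma$. By (\ref{Lmodes}),
\begin{equation}
\cP La=D\cP a+\left((ra)_0,0\right).\label{PL}
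\end{equation}
We write $\equiv$ for equality modulo compact operators. Let $\Psi$ be the norm closure of the classical pseudodifferential operators of order zero on $\cS$. Its quotient by the compact operators is the algebra of continuous matrix symbols.

\begin{lemma}
Each map $a\mapsto a_k$ is compact on $\cN=\ker\cP\subset\cH$. There is $B_0\in\Psi$ such that, with $G_0=D+B_0$,
\begin{equation}
\cP L\equiv G_0\cP,\qquad \cP e^{tL}\equiv e^{tG_0}\cP,\qquad e^{tG_0}=e^{tD}\Lambda_t.\label{intertwine}
\end{equation}
Here $\Lambda_t\in\Psi$. At a covector with unit dual vector $v$, its symbol is $\diag(J_t(v)^{1/2},J_t(-v)^{1/2})$ in an orthonormal eigenbasis of the symbol of $D$.
\end{lemma}

\begin{proof}
Apply parametrices of $\eta_\pm$ to (\ref{modes}), whose right side is bounded from $\cH$ to $L^2$. By induction, $a\mapsto a_k$ equals $\mathcal B_k\cP$ modulo a compact operator, with $\mathcal B_k$ pseudodifferential of order zero. Trivialize the line bundle underlying $\Omega_k$ by evaluation at $v$. Both $\eta_\pm$ then have symbol $i|\xi|/2$. So $\mathcal B_k$ has symbol $(1,0)$ for even $k$ and $(0,1)$ for odd $k$.

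Approximating $r$ by finitely many modes, we find that the last term of (\ref{PL}) is $B_0\cP a$ plus a compact term. The symbols of $D$ and $B_0$ are
\[
-i|\xi|\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\frac12\begin{pmatrix}r(v)+r(-v)&r(v)-r(-v)\\0&0\end{pmatrix}.
\]
This proves the first relation, and Duhamel's formula gives the second.

In the basis $(1,\pm1)/\sqrt2$ the symbol of $D$ is $\mp i|\xi|$, describing waves with velocity $\pm v$. The diagonal entries of the symbol of $B_0$ are $r(\pm v)/2$. Suppose first that this symbol is smooth. Its off-diagonal part is then the symbol of a commutator $[D,Q]$ with $Q$ of order $-1$, so it changes $e^{tG_0}$ only by a compact operator. Egorov's theorem applied to the diagonal part gives $\Lambda_t$. The general case follows because $e^{t(D+B)}$ is norm continuous in $B$.
\end{proof}

The lower bound in Weyl's law requires many solutions of (\ref{horo}). We construct them by duality from an identity of Pestov type, as Paternain, Salo and Uhlmann did for distributions invariant under the geodesic flow \cite{PSU}.

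\begin{lemma}
The range of $\cP:\cH\to\cS$ is closed and has finite codimension.
\end{lemma}

\begin{proof}
Let $W=VU$, and for the moment let $r$ be any smooth real function. Then $U^*=-Y-V\circ r$ and $W^*=W+X$. With $b=Xr+r^2+K$ we have $[X,U]=-rU+bV$, whence
\[
[W^*,W]=[X,VU]=U^*U+V\circ b\circ V.
\]
For smooth $\varphi$ this gives $\|W\varphi\|^2-\|W^*\varphi\|^2=\|U\varphi\|^2-\langle bV\varphi,V\varphi\rangle$. Both sides are continuous in $r\in C^1$. For the actual $r$ we have $b=0$, and so
\begin{equation}
\sum_{|k|\ge2}(k^2-1)\|(U\varphi)_k\|^2=\|(U\varphi)_0\|^2+\|W^*\varphi\|^2.\label{pestov}
\end{equation}
Given $f\in\Omega_0$, the number $-\langle(U\varphi)_0,f\rangle$ is therefore a bounded linear functional of the modes $(U\varphi)_k$, $|k|\ge2$. The Riesz theorem provides $a=f+\sum_{|k|\ge2}a_k$, linear in $f$, such that $\sum_{|k|\ge2}\|a_k\|^2/(k^2-1)\le\|f\|^2$ and $\langle U\varphi,a\rangle=0$ for all $\varphi$. The latter condition is (\ref{horo}). We have found a bounded map $\mathcal R:\Omega_0\to\cH$ with $\cP\mathcal Rf=(f,0)$.

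Let $Z=\diag(1,-1)$ on $\Omega_0\oplus\Omega_1$. By (\ref{intertwine}),
\[
C\,\cP\cP^*\ge\int_0^1(\cP e^{tL}\mathcal R)(\cP e^{tL}\mathcal R)^*dt\equiv\frac12\int_0^1e^{tG_0}(1+Z)e^{tG_0^*}dt.
\]
Put $Q=D^{-1}Z/2$, the inverse being taken off the kernel. This operator is compact. Since $Z$ anticommutes with $D$, we have $Z\equiv G_0Q+QG_0^*$. The term containing $Z$ is thus, modulo compact operators, the integral of the derivative of $e^{tG_0}Qe^{tG_0^*}/2$, and is compact. The other term is bounded below by a positive constant. Hence $\cP\cP^*$ is Fredholm.
\end{proof}

\begin{proof}[Proof of Theorem 2]
(I) Write $e^L$ as a block matrix on $\cH=\cN\oplus\cN^\perp$. By Lemma 4, $\cP:\cN^\perp\to\cS$ is Fredholm. By (\ref{intertwine}) the block from $\cN$ to $\cN^\perp$ is compact, and the block on $\cN^\perp$ is conjugate to $e^{G_0}$ modulo compact operators. By Lemma 3, $e^{-G_0}$ has essential norm at most $e^{-\kappa/2}$. For the block on $\cN$, (\ref{LY}) gives
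\[
\|e^La\|_{\cE}^2\le e^{-2c}\|a\|_{\cE}^2+C\int_0^1\sum_{|k|\le k_0}\|(e^{tL}a)_k\|^2dt.
\]
By Lemmas 3 and 4 the integral tends to zero along every weakly null sequence in $\cN$. This block therefore has essential norm at most $e^{-c}$. It follows that $z-e^L$ is Fredholm of index zero in the annulus
\begin{equation}
e^{-c}<|z|<e^{\kappa/2}.\label{annulus}
\end{equation}

If its kernel is non-zero, the kernel contains an eigenvector of $L$ whose eigenvalue $s$ satisfies $e^s=z$. By Lemma 2 and (A), this happens for only countably many $z$ with $|z|>e^{\kappa/4}$. So $z-e^L$ is invertible somewhere in (\ref{annulus}). By the analytic Fredholm theorem, the spectrum of $e^L$ in each closed subannulus has finite total multiplicity. Thus $L$ has only finitely many eigenvalues with $-\delta\le\Re s\le\kappa/2-\epsilon$. Lemma 2 and (A) now give (I).

(II) Choose $\beta\in(\kappa/4,\kappa/2)$ such that the circle $|z|=e^\beta$ avoids the spectrum of $e^L$. Let $\Pi_-$ be the Riesz projector for its interior, $\Pi_+=1-\Pi_-$, and $\cH_+=\Pi_+\cH$. Modulo compact operators $\Pi_-$ is triangular, with diagonal blocks $1$ on $\cN$ and $0$ on $\cN^\perp$. So $\cP\Pi_-$ and $\Pi_+|_{\cN}$ are compact.

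The first fact and Lemma 4 show that $\cP\cH_+$ is closed and of finite codimension. The second gives $\|a\|_{\cE}\le C\|\cP a\|+\|\mathcal Ca\|$ on $\cH_+$, with $\mathcal C$ compact. Hence $\cP:\cH_+\to\cS$ is Fredholm.

Add a finite dimensional summand to one of these two spaces to make the index zero, and extend all operators by zero. Then add a finite rank operator $F$ so that $\cP+F$ is invertible. By density we may take the range of $F$ in the domain of $D$, and the range of $F^*$ in the domain of $(L|_{\cH_+})^*$. By (\ref{intertwine}),
\[
(\cP+F)L=G(\cP+F),\qquad G=D+B,\qquad B\equiv B_0,
\]
on the domain of $L|_{\cH_+}$. Both operators generate groups, so their domains correspond and they are similar. By Lemma 2 and (A), the eigenvalues of $L|_{\cH_+}$ are the zeros of $\zeta$ in $\Re s>\beta$, with the same multiplicities. Together with (I) this proves (II).

(III) The number $n(\tau)$ of eigenvalues of $D$ with imaginary part in $[0,\tau]$ is $\mathcal A\tau^2/4\pi+O(\tau)$ \cite{Hormander}. By the theorem of Markus and Matsaev \cite{MM}, a bounded perturbation of a skew-adjoint operator with compact resolvent changes this count by at most $C[1+n(\tau+C)-n(\tau-C)]$. Here this is $O(\tau)$.

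(IV) We adapt Sj\"ostrand's averaging argument for damped waves \cite{Sjostrand}. For $t\ne0$ put
\[
S_t=\frac1{2t}\log\left(e^{tG^*}e^{tG}\right)-\frac\lambda2.
\]
Since $e^{tG}\equiv e^{tG_0}$, Lemma 3 shows that $S_t\in\Psi$ and that its symbol has eigenvalues $(t^{-1}\log J_t(\pm v)-\lambda)/2$. These are bounded uniformly in $t$. By ergodicity their $L^2$ norm $d_t$ tends to zero as $|t|\to\infty$.

Let $E$ be the span of the generalized eigenvectors of $G$ with $|\Im s|\le\tau$ and $\Re s<\lambda/2-\epsilon$. Let $n=\dim E$, and let $P$ be the orthogonal projector on $E$. For a positive invertible operator $Q$, Jensen's inequality in an eigenbasis of $PQP|_E$ gives $\log\det(PQP|_E)\ge\tr(P\log Q)$. Take $Q=e^{tG^*}e^{tG}$ with $t>0$. The left side is then $2t\sum\Re s$, the sum being over the eigenvalues on $E$, and so $\tr(PS_t)\le-\epsilon n$. For the eigenvalues with $\Re s>\lambda/2+\epsilon$, the same argument with $t<0$ gives $\tr(PS_t)\ge\epsilon n$. In both cases, in the Hilbert--Schmidt norm,
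\begin{equation}
\epsilon\sqrt n\le\|S_tP\|_2.\label{HS}
\end{equation}

In an orthonormal basis that makes $G|_E$ triangular, its entries above the diagonal are those of the bounded operator $B+B^*$. Hence $\|DP\|_2\le C\tau\sqrt n$ for $\tau\ge1$. Let $\chi$ be the spectral projector on $|D|\le R\tau$. As $\tau\to\infty$, $\|S_t(1-\chi)\|$ tends to the essential norm of $S_t$, and the local Weyl law bounds $\|S_t\chi\|_2$. Therefore
\[
\|S_tP\|_2\le\|S_t\chi\|_2+\|S_t(1-\chi)\|\frac{\|DP\|_2}{R\tau}
\le CR\tau\,(d_t+o(1))+\frac{C\sqrt n}{R}
\]
for large $\tau$, with $C$ independent of $t$ and $R$. Choose $R=2C/\epsilon$. Then (\ref{HS}) gives $\limsup_{\tau\to\infty}n/\tau^2\le C_\epsilon d_t^2$. Letting $|t|\to\infty$ proves (IV).
\end{proof}

In conclusion, on a closed oriented surface of negative curvature the long periods define a spectrum that has the Weyl density of the quantum levels and, with finitely many exceptions, keeps away from the imaginary axis. The first property encodes the area, and the second encodes the short periods. This spectrum is classical. We do not claim that it coincides with the Laplace spectrum, nor do we prove the formula of Ref.~\cite{AAA} for the quantum structure factor. Whether the periods also determine the stability of each individual orbit, and hence the Perron--Frobenius determinant of Ref.~\cite{AAA}, is left open.

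\end{document}
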